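\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\RepC}{\textsf{RepC}}

\title{Reputation-based Resilient Consensus: A Short Proof for Complete Networks and Counterexamples for General Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the consensus algorithm \RepC{} of Ramos, Silvestre and Silvestre. Their main result asserts (i) exponential convergence of the regular agents to a consensus, (ii) absence of false positives, and (iii) detection of attacked neighbors whose values differ from the consensus. This result cannot be proved at full strength: we show that (i) and (ii) are false, even without attacked agents. From one convexity lemma, we derive (iii) and a corrected form of (i). We assume that states lie in $[0,1]$, and that the attacked agents are a strict minority of each neighborhood and number at most the algorithm's parameter $f$ there. Then (iii) holds on every network. For the update rule used in the original proofs, (i) holds on complete networks, even if the attacked states do not converge, with rate $3/4$ when the confidence factor is below $3/4$. Deleting a perfect matching from a complete network can already prevent consensus.
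\end{abstract}

\section{Introduction}\label{sec:intro}

Agents that communicate over a network often have to agree on a number. Repeated averaging achieves this when all of them follow the rules, but a single corrupted agent can steer the outcome. A resilient algorithm must therefore decide, from local information, which values to disregard.

\textbf{Resilient consensus.}
In~\cite{DLPSW}, fully connected processes reach approximate agreement by removing extreme values, and the analysis shows that the range of the correct values shrinks in each round. We use the same measure of progress. The work in~\cite{LZKS} treats general networks. It shows that connectivity does not suffice for local filtering, since two dense groups may ignore each other, and it uses network robustness instead. In~\cite{ZS}, each agent averages its own state with the median of its neighbors' states. For median-based opinion dynamics, the authors of~\cite{MBCHD} explain lasting disagreement through cohesive sets of agents. Our examples of disagreement adapt this known obstruction.

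\textbf{Reputation systems.}
In the algorithm \RepC{} of~\cite{RSS}, an agent weighs each neighbor according to the total distance from that neighbor's state to the other states it sees. Assume that the regular agents form a connected network and a majority of each neighborhood, that at most $f$ agents are attacked, that all states lie in $[0,1]$, and that the attacked states converge. Let $N>3$ be the smallest size of a neighborhood. The main result of~\cite{RSS} consists of three claims, which we cite with the numbering of the July 2021 arXiv version.
\begin{enumerate}
\item[(i)] The regular agents converge, their limits agree, and $\|x^{(k+1)}-x^{(k)}\|_\infty\le(3/(N+1))^k$ (Lemmas~1 and~2 and Proposition~1 there).
\item[(ii)] A neighbor whose reputation tends to zero is attacked (Corollary~1 there).
\item[(iii)] If the consensus differs from the attacked values, then the reputations of the attacked neighbors tend to zero (Lemma~3 there).
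\end{enumerate}
We know of no other proof of these claims, and of no earlier counterexample. The closest later work is~\cite{HLS}, which studies a different algorithm with sparsemax weights. Its Lemma~2 bounds the discrepancy of a retained neighbor in terms of the spread of the regular states, and its Proposition~2 deduces detection under a separation condition. Bounds of this type also underlie the distance-based selection rule of~\cite{BEGS}. Our detection argument follows this pattern and the comparison of scores in~\cite[Lemma~3]{RSS}. The additional ingredient is a bound in terms of the \emph{total weight}, which is strong enough to give a contraction.

\textbf{Main contributions:}
The update rule displayed in~\cite{RSS} differs from the one analyzed in its proofs, so we consider both. Under the assumptions of Section~\ref{sec:model}:
(a) we prove claim (iii) for both rules on every network;
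(b) for the analyzed rule on complete networks, we prove exponential convergence to a consensus against arbitrary attacked states in $[0,1]$;
(c) we disprove claims (i) and (ii) for both rules, and each of the three assertions in (i) fails.
Thus (b) is narrower than claim (i), in both the networks and the rate, and (c) shows that restrictions of both kinds are needed. The proofs of (a) and (b) use one lemma about a single list of numbers. They never compare reputations at different times, and they rely on no outside result.

\subsection{Preliminaries and Terminology}

A \emph{network} is a digraph on a set $\mathcal V$ of $n\ge2$ agents. The neighborhood $\mathcal N_i$ consists of $i$ and the agents whose states $i$ receives. The network is \emph{complete} if $\mathcal N_i=\mathcal V$ for all $i$. We write $t_+=\max\{t,0\}$.

Fix an integer $f\ge1$. Given a finite list of real numbers $(x_v)_{v\in\mathcal M}$, the \emph{score} of $t\in\mathbb R$ is
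\[
 s(t)=\sum_{v\in\mathcal M}|t-x_v|.
\]
A \emph{median} is an entry $\mu$ such that at least half of the entries are $\le\mu$ and at least half are $\ge\mu$. The function $s$ is convex and attains its minimum $s_*$ at every median.

Consider the distinct values among the scores $s(x_v)$ that exceed $s_*$. Let $\theta$ be the $f$th largest of them, or the smallest of them if there are fewer than $f$. The \emph{weight} of entry $j$ is
\begin{equation}\label{eq:w}
 w_j=\frac{(\theta-s(x_j))_+}{\theta-s_*}\in[0,1].
\end{equation}
If all entries have the same score, a case left undefined in~\cite{RSS}, we set every $w_j=1$. A median always has weight $1$. The weights are unchanged by invertible affine maps of the line.

\section{Reputation-Based Consensus}

Agent $i$ has state $x_i^{(k)}$ at time $k\ge0$. The agents in a set $\mathcal A\subsetneq\mathcal V$ are \emph{attacked}, and the others are \emph{regular}. \emph{Consensus} means that all regular states converge to one limit $x^\infty$. A regular agent $i$ works with the states of a set $\mathcal M_i$, which is $\mathcal N_i$ or $\mathcal N_i\setminus\{i\}$, as specified below.

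\subsection{Attacker model}\label{sec:model}

As in the analysis of~\cite{RSS}, all states lie in $[0,1]$, and an attacked agent sends the same value to all who hear it. The attacked states are otherwise arbitrary. Throughout, we assume that
\begin{equation}\label{eq:A}
 |\mathcal M_i\cap\mathcal A|\le f
 \quad\text{and}\quad
 |\mathcal M_i\cap\mathcal A|<|\mathcal M_i|/2
 \qquad\text{for every regular }i.
\end{equation}
The first condition follows from $|\mathcal A|\le f$. The second is the standing majority assumption of~\cite{RSS} when $\mathcal M_i=\mathcal N_i$, and the hypothesis of its Lemma~3 when $\mathcal M_i=\mathcal N_i\setminus\{i\}$.

\subsection{Reputation-based consensus (\RepC)}

\subsubsection{Synchronous communication}

Fix a \emph{confidence factor} $\varepsilon\in(0,1)$. At time $k$, a regular agent $i$ computes the weights~\eqref{eq:w} of the list $(x_v^{(k)})_{v\in\mathcal M_i}$ and assigns the reputations
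\[
 c_{ij}^{(k+1)}=
 \begin{cases}
 1,& j=i,\\
 w_j,& j\ne i\text{ and }w_j>0,\\
 \varepsilon^{k+1},& j\ne i\text{ and }w_j=0.
 \end{cases}
\]
These are the reputations of~\cite[Eq.~(3)]{RSS}. Indeed, the raw reputation there is $1-s(x_j^{(k)})/|\mathcal N_i|$, and the normalization is the affine map that sends the score $s_*$ to $1$ and the score $\theta$ to $0$.

The \emph{analyzed rule} takes $\mathcal M_i=\mathcal N_i$ and sets
\begin{equation}\label{eq:update}
 x_i^{(k+1)}=\sum_{j\in\mathcal M_i}c_{ij}^{(k+1)}x_j^{(k)}\bigg/\sum_{j\in\mathcal M_i}c_{ij}^{(k+1)}.
\end{equation}
This is the rule used in the proofs of~\cite{RSS}: see its Lemma~1 for the time index, its Lemma~2 for the agent's own term, and its Lemma~3 for the scores. The \emph{displayed rule} is Eq.~(3) of~\cite{RSS} read literally. It takes $\mathcal M_i=\mathcal N_i\setminus\{i\}$ and uses $c_{ij}^{(k)}$ in place of $c_{ij}^{(k+1)}$ in~\eqref{eq:update}, with $c_{ij}^{(0)}=1$.

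An attacked value outside the range of the regular states may receive positive weight. The following lemma limits how far outside it can be.

\begin{lemma}\label{lem:key}
Let $I=[L,U]$ be an interval of length $D$ that contains more than half of the entries of $(x_v)_{v\in\mathcal M}$, and all but at most $f$ of them. Let $P=\sum_{v:\,x_v\le U}w_v$, and suppose that $x_j>U$. Then
\begin{enumerate}
\item[(a)] $x_j-U\le s(x_j)-s_*$;
\item[(b)] if $w_j>0$, then $x_j-U\le 2DP$.
\end{enumerate}
The mirror statements hold for $x_j<L$. In particular, every entry of positive weight lies within distance $2|\mathcal M|D$ of $I$.
\end{lemma}

\begin{proof}
Since $I$ contains a majority of the entries, it contains a median $\mu$, and $s$ has slope at least $1$ to the right of $U$. This gives (a).

Now let $w_j>0$. Then $s_*<s(x_j)<\theta$, so $\theta$ is the $f$th largest distinct score, and at least $f$ entries have score $\ge\theta$. These entries and $x_j$ cannot all lie outside $I$, so $s\ge\theta$ somewhere in $I$. By convexity, $s<\theta$ on $[\mu,x_j]$. Hence $s(\ell)=\theta$ for some $\ell\in[L,\mu)$.

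On $[\ell,\mu]$ the function $s$ lies below its chord, so $(x_v-\ell)_+\le(\mu-\ell)w_v$ whenever $x_v\le\mu$. Moreover,
\[
 |\ell-x_v|-|\mu-x_v|=
 \begin{cases}
 2(x_v-\ell)_+-(\mu-\ell),& x_v\le\mu,\\
 \mu-\ell,& x_v>\mu.
 \end{cases}
\]
At least half of the entries are of the first kind. Using (a) and summing over $v$, we obtain
\[
 x_j-U<s(\ell)-s(\mu)\le 2(\mu-\ell)\sum_{v:\,x_v\le\mu}w_v\le 2DP.\qedhere
\]
\end{proof}

Let $I_k$ be the smallest interval that contains all regular states at time $k$, and let $D_k$ be its length. By~\eqref{eq:A}, Lemma~\ref{lem:key} applies with $I=I_k$ to the list of every regular agent. Claim (iii) follows at once, together with a special case of claim (ii).

\begin{proposition}[Detection]\label{prop:detect}
Consider either rule on any network satisfying~\eqref{eq:A}, and suppose that the regular agents reach a consensus $x^\infty$. Let $i$ be regular, and let $a\in\mathcal M_i\cap\mathcal A$ satisfy $\liminf_k|x_a^{(k)}-x^\infty|>0$. Then $c_{ia}^{(k)}=\varepsilon^k$ for all large $k$. If moreover $f=1$, then $c_{ij}^{(k)}\to1$ for every regular $j\in\mathcal M_i$.
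\end{proposition}

\begin{proof}
We have $D_k\to0$, while the distance from $x_a^{(k)}$ to $I_k$ eventually exceeds some $\gamma>0$. By Lemma~\ref{lem:key}, $w_a=0$ for all large $k$. If $f=1$, then $\theta$ is the largest score, so eventually $\theta-s_*\ge\gamma$ by Lemma~\ref{lem:key}(a). The function $s$ is $n$-Lipschitz and has a minimizer in $I_k$. Thus a regular $j$ has $w_j\ge1-nD_k/\gamma$, which tends to $1$.
\end{proof}

Next, we prove convergence. On a complete network all regular agents compute the same weights, so they move towards the same point. A larger total weight allows the attacker to displace that point further, but it also draws the agents more strongly towards it.

\begin{proposition}[Exponential consensus]\label{prop:conv}
Consider the analyzed rule on a complete network with $|\mathcal A|\le f$ and $|\mathcal A|<n/2$. For arbitrary initial and attacked states in $[0,1]$,
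\begin{equation}\label{eq:contract}
 D_{k+1}\le\tfrac34D_k+2n\varepsilon^{k+1}.
\end{equation}
The regular agents reach a consensus $x^\infty$. For every $\rho\in[3/4,1)$ with $\rho>\varepsilon$, they satisfy $|x_i^{(k)}-x^\infty|\le C\rho^k$, where $C$ depends only on $n$, $\varepsilon$ and $\rho$.
\end{proposition}

\begin{proof}
Fix $k$, and write $x_j=x_j^{(k)}$ and $I_k=[L,U]$. Let $W=\sum_jw_j\in[1,n]$ and $z=\sum_jw_jx_j/W$. The entries above $U$ have total weight $W-P$, so Lemma~\ref{lem:key}(b) gives
\[
 z-U\le\frac{2D_kP(W-P)}{W}\le\frac{WD_k}{2}.
\]
The same bound holds for $L-z$. Hence the smallest interval $J$ containing $I_k$ and $z$ has length at most $(1+W/2)D_k$.

If the reputations $\varepsilon^{k+1}$ of the zero-weight entries were replaced by $0$, a regular agent $i$ would move to
\[
 \hat x_i=z+\alpha_i(x_i-z),\qquad 0\le\alpha_i=\frac{1-w_i}{W+1-w_i}\le\frac1{W+1}.
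\]
All these points lie in the interval obtained by shrinking $J$ about $z$ by the factor $1/(W+1)$. Its length is at most
\[
 \frac{1+W/2}{1+W}\,D_k\le\frac34D_k.
\]
Restoring the omitted reputations adds mass at most $n\varepsilon^{k+1}$ to an average of mass at least $1$, and all values lie in $[0,1]$. So $|x_i^{(k+1)}-\hat x_i|\le n\varepsilon^{k+1}$, which proves~\eqref{eq:contract}.

Iterating~\eqref{eq:contract} gives $D_k\le B\rho^k$, where $B=1+2n\varepsilon/(\rho-\varepsilon)$. Since $x_i$ and $\hat x_i$ both lie in $J$,
\begin{equation}\label{eq:step}
 |x_i^{(k+1)}-x_i^{(k)}|\le nD_k+n\varepsilon^{k+1}\le n(B+1)\rho^k.
\end{equation}
Thus each regular state converges, and we may take $C=n(B+1)/(1-\rho)$. The limits coincide because $D_k\to0$.
\end{proof}

For the value $\varepsilon=0.1$ used in~\cite{RSS}, we may take $\rho=3/4$. We do not assert that $x^\infty$ equals the value that would be reached without the attack.

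\subsubsection{Asynchronous communication}

The proof of Proposition~\ref{prop:detect} treats one time step at a time. It therefore also applies when $\mathcal M_i$ varies with time, provided that~\eqref{eq:A} holds at each update. The conclusions then hold along the updates at which $i$ hears $a$. We make no convergence claim for this setting.

\subsection{Complexity Analysis}

In the setting of Proposition~\ref{prop:conv}, the bound~\eqref{eq:step} shows that consecutive regular states differ by at most $\delta>0$ once
\[
 k\ge\frac{\log\bigl(n(B+1)/\delta\bigr)}{\log(1/\rho)}.
\]
For fixed $\varepsilon$ and $\rho$, this amounts to $\mathcal O(\log(n/\delta))$ iterations.

\section{Illustrative Examples}\label{sec:ex}

We now disprove claims (i) and (ii). The networks in Sections~\ref{ex:two}--\ref{ex:osc} are undirected and connected, with $N>3$ and $\mathcal A=\emptyset$, so they meet the hypotheses of~\cite{RSS}. The case in which all scores are equal never occurs in them.

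Two steps of the argument in~\cite{RSS} explain the discrepancy. Its inequality~(5) drops the normalizing denominator of the reputations, although that denominator is at most $1$. Its Lemma~2 propagates agreement from neighbor to neighbor, which is not justified across links whose reputation tends to zero.

\subsection{Disagreement and false positives}\label{ex:two}

Take two cliques of $m\ge3$ agents each, and join them by a $q$-regular bipartite graph, where $1\le q\le m$. Start one clique at $1$ and the other at $0$. The parameters $f$ and $\varepsilon$ are arbitrary.

By induction, the two cliques have states $\frac12\pm u_k$, with $u_0=\frac12$. Each agent's list has $p$ copies of its own state and $q$ copies of the other. Here $p=m$ for the analyzed rule and $p=m-1$ for the displayed rule. Put $\eta_k=\varepsilon^{k+1}$ and $\eta_k=\varepsilon^k$, respectively. If $u_k\ne0$ and $p\ne q$, the more frequent state has weight $1$ and the other has weight $0$. Therefore
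\[
 u_{k+1}=\frac{p-q\eta_k}{p+q\eta_k}\,u_k\quad\text{if }q<p,
 \qquad
 u_{k+1}=-\frac{q-p\eta_k}{q+p\eta_k}\,u_k\quad\text{if }q>p.
\]
In both cases the factors are nonzero and have modulus $1-\mathcal O(\varepsilon^k)$. Hence $|u_k|$ tends to a positive limit.

For $q<p$, the cliques \textbf{never agree}, and every reputation between them tends to zero although no agent is attacked. This disproves (i) and (ii) for both rules, already with six agents ($m=3$, $q=1$).

For the analyzed rule we may take $q=m-1$, which gives a complete network minus a perfect matching. So Proposition~\ref{prop:conv}, which assumes $N=n$, fails for $N=n-1$. This network is also $(m-1)$-robust in the sense of~\cite{LZKS}: of any two disjoint nonempty sets of agents, the smaller has a member with at least $m-1$ neighbors outside it.

For the displayed rule we may take $q=m>p$. The network is then complete, and the states \textbf{oscillate forever}. So Proposition~\ref{prop:conv} does not extend to that rule.

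\subsection{The rate on a complete network}\label{ex:rate}

Consider the analyzed rule on a complete network with $n=2m+1\ge7$ and any $f$ and $\varepsilon$. Start $m$ agents at $0$, one at $\frac12$, and $m$ at $1$. By symmetry, the states remain of the form $\frac12-u_k$, $\frac12$ and $\frac12+u_k$. When $u_k>0$, the middle agent has score $2mu_k$ and all others have score $(2m+1)u_k$. Only the middle agent has positive weight, so
\[
 u_{k+1}=\frac{1-\varepsilon^{k+1}}{2+(2m-1)\varepsilon^{k+1}}\,u_k.
\]
Thus $2^ku_k$ decreases to some $\kappa>0$, and
\[
 \|x^{(k+1)}-x^{(k)}\|_\infty\ge u_k/2\ge\kappa2^{-k-1}.
\]
Since $3/(N+1)\le3/8$, the rate in (i) is false even on complete networks. The constant $3/4$ in Proposition~\ref{prop:conv} cannot be replaced by any number below $1/2$. Claim (ii) fails here too, since each of the $2m$ outer agents receives reputation $\varepsilon^k$ from all other agents.

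\subsection{Oscillation under the analyzed rule}\label{ex:osc}

Under the analyzed rule, individual states need not converge either. Let $f=1$. Take two sets $S$ and $T$ of three agents each, with all edges between them and none inside them. Add four cliques $S^+,S^-,T^+,T^-$ of four agents each. Join every agent of $S^\pm$ to all of $S$, and every agent of $T^\pm$ to all of $T$.

In the coordinate $2x-1$, start $S$ at $\frac12$, $T$ at $-\frac12$, and $S^\pm,T^\pm$ at $\pm1$. By symmetry, each of the six groups keeps a common state, and $S$ and $T$ have opposite states $u_k$ and $-u_k$. An agent in a clique sees four copies of its own state and three copies of another, so it moves by at most $2\varepsilon^{k+1}$ at step $k$. The cliques therefore stay within $2\varepsilon/(1-\varepsilon)$ of $\pm1$.

Let $u=u_k\in[\frac14,\frac34]$. Suppose first that the cliques are exactly at $\pm1$ and that $\varepsilon^{k+1}$ is replaced by $0$. An agent of $S$ finds the scores
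\[
 s(-u)=8+2u,\quad s(u)=8+6u,\quad s(-1)=12-2u,\quad s(1)=12+2u.
\]
The first is strictly the smallest and the last is strictly the largest. The values $-u$, $-1$ and $1$ thus have weights $1$, $u$ and $0$, and the agent moves to
\[
 \frac{u-3u-4u}{1+3+4u}=-\frac{3u}{2+2u}\in\Bigl[-\frac9{14},-\frac3{10}\Bigr]\subset\Bigl(-\frac34,-\frac14\Bigr).
\]
The strict inequalities between scores persist under small perturbations. Near these configurations, the new state is therefore continuous in $u$, the clique states and $\varepsilon^{k+1}$. By compactness of $[\frac14,\frac34]$, for every sufficiently small $\varepsilon$ and every $k$, the condition $u_k\in[\frac14,\frac34]$ implies $u_{k+1}\in[-\frac34,-\frac14]$. The mirror implication holds as well. Hence $u_k$ alternates in sign with $|u_k|\ge\frac14$, contrary to~\cite[Lemma~1]{RSS}.

\subsection{Disagreement without symmetry}

Finally, disagreement does not depend on exact ties between states. Consider the analyzed rule with $\mathcal A=\emptyset$. Suppose that the agents split into two nonempty sides, and that each agent $i$ has at most $f$, and fewer than $|\mathcal N_i|/2$, neighbors on the opposite side. Put $d=\max_i|\mathcal N_i|$ and $\beta=1/(2d+3)$, and choose $\varepsilon$ with $d\varepsilon/(1-\varepsilon)\le\beta/2$. Start one side anywhere in $[0,\beta/2]$ and the other anywhere in $[1-\beta/2,1]$.

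As long as the sides lie in $[0,\beta]$ and $[1-\beta,1]$, their distance exceeds $2d\beta$. Lemma~\ref{lem:key} then gives weight $0$ to every neighbor on the opposite side. So at step $k$ the maximum of the lower side rises, and the minimum of the upper side falls, by at most $d\varepsilon^{k+1}$. These amounts sum to at most $\beta/2$. By induction, the sides remain in their two intervals forever.

\section{Conclusions}

The main result of~\cite{RSS} does not hold as stated: \RepC{} may fail to agree, fail to converge, and reject regular agents. Under the assumptions of Section~\ref{sec:model}, a single convexity estimate proves its detection claim on all networks, and exponential consensus for the analyzed rule on complete networks.

For $\varepsilon<1/2$, the best rate valid on all complete networks lies between $1/2$ and $3/4$, and we have not determined it. We also leave open which incomplete networks guarantee consensus.

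\end{document}
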